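# On the Convergence of DCA-based Algorithms under the Piecewise Error Bound Alone: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study difference-of-convex programs in which the subtracted function is a finite maximum. Dong and Tao proved that two DCA-based algorithms converge linearly under three conditions: an error bound that each piece must satisfy only where it is active, separation of isocost surfaces, and locally linear regularity. We ask what the first condition guarantees by itself. Let the error bound have exponent $\gamma\in\,]0,1]$, and let each piece be a definable convex function composed with a $C^r$ mapping, $2\le r\le\infty$. We show that convergence of the iterates is guaranteed if and only if $\gamma>1/2$ and $1/r+1/(2\gamma)\le1$, and we determine the rates. In particular, for $C^2$ mappings the usual error bound gives linear convergence, even when the other two conditions and the Kurdyka–Łojasiewicz property all fail. For $C^{1,1}$ mappings, both algorithms can diverge although the error bound and the separation condition hold.

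**Keywords** Difference-of-convex algorithm · Error bound · Linear convergence · Isocost surfaces · Quantitative Sard theorem

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

Many nonconvex models in statistics and learning minimize a difference of convex (DC) functions, and the DC algorithm (DCA) is a standard method for them. When the subtracted function is a maximum of finitely many smooth functions, the objective is a minimum of finitely many pieces. A DCA step along one active piece (sDCA) then leads to weak d(irectional)-stationary points [1]. Trying all nearly active pieces ($\varepsilon$-DCA) leads to d-stationary points [2].

Dong and Tao [1] proved linear convergence of both methods under three conditions. Two of them, an error bound and the separation of isocost surfaces, descend from Luo and Tseng [3]. The third is locally linear regularity. Their error bound has an unusual feature. It is imposed on a piece only in the region where that piece is active, yet it measures the distance to *all* stationary points of the piece. The nearest such point may lie outside the region, where the piece has no influence on the objective. It is therefore unclear whether this condition says anything about the algorithms on its own.

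The purpose of this paper is to settle that question. We allow the error bound a Hölder exponent $\gamma$, with $\gamma=1$ in [1], and let $r$ be the order of smoothness of the data apart from a definable convex component. The error bound guarantees convergence exactly when

$$\gamma>\frac12\qquad\text{and}\qquad\frac1r+\frac1{2\gamma}\le1. \tag{1}$$

For $\gamma=1$ and $r=2$ the convergence is linear. Moreover, the number of steps longer than $\rho$ is $O(\log(1/\rho))$, uniformly over a level set of starting points. Two of the three conditions in [1] can thus be discarded for $C^2$ data, and $C^2$ cannot be lowered to $C^{1,1}$.

The proof cannot proceed by recovering the discarded conditions or a Kurdyka–Łojasiewicz (KL) inequality, because these may be false. We show instead that each run is governed by a bounded number of objective levels, which depend on the run. As a by-product, we obtain a Sard-type estimate for nonsmooth composite functions.

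Section 2 fixes the setting and reviews related results. Section 3 proves the Sard-type estimate. Section 4 shows that (1) is sufficient, and Section 5 that it is necessary. Section 6 discusses the discarded conditions, and Section 7 concludes.

## 2 Setting, Terminology and Related Works

We consider

$$\min_{x\in X}\ F(x):=H(x)-\max_{1\le i\le m}g_i(x) \tag{2}$$

under the standing hypotheses of [1].

**Assumption 1** *The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex. The functions $H$ and $g_i$ are proper, closed, $\sigma$-strongly convex, and finite on an open set containing $X$. Each $g_i$ is continuously differentiable at the points of $X$, with gradient $L$-Lipschitz on $X$. The level sets of $F$ in $X$ are bounded.*

Put $F_i:=H-g_i$, so that $F=\min_iF_i$. We write $\iota_X$ for the indicator function and $\mathcal N$ for normal cones. The DC step, the stationary set and the dominance region of the $i$-th piece are

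$$T^{(i)}(x):=\operatorname*{argmin}_{y\in X}\{H(y)-\nabla g_i(x)^\top y\},$$

$$\Omega^{(i)}:=\{x\in X:\nabla g_i(x)\in\partial(H+\iota_X)(x)\},\qquad \mathcal D^{(i)}:=\{x\in X:F_i(x)=F(x)\}.$$

The mapping $T^{(i)}$ is Lipschitz [1, (12)], and $\Omega^{(i)}$ is its set of fixed points. Let $\mathcal M_\varepsilon(x):=\{i:F_i(x)\le F(x)+\varepsilon\}$. A point $x$ is *d-stationary* if $x\in\Omega^{(i)}$ for all $i\in\mathcal M_0(x)$, and *weak d-stationary* if this holds for some such $i$.

A *run* is a sequence generated from $x^0\in X$ by either of the following rules, with arbitrary tie-breaking.

- **sDCA.** Choose $i_k\in\mathcal M_0(x^k)$ and set $x^{k+1}=T^{(i_k)}(x^k)$.
- **$\varepsilon$-DCA** ($\varepsilon>0$). Let $x^{k+1}$ minimize $F(y)+\frac\sigma2\|y-x^k\|^2$ over the points $y=T^{(i)}(x^k)$ with $i\in\mathcal M_\varepsilon(x^k)$.

Let $\mathcal I:=\{i:\Omega^{(i)}\cap\mathcal D^{(i)}\ne\emptyset\}$. For $\gamma=1$, the next condition is [1, Assumption 2(A)].

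**Assumption 2 (exponent $\gamma\in\,]0,1]$)** *For every $\zeta\ge\inf_XF$ there are $\tau,\delta>0$ such that*

$$\operatorname{dist}(x,\Omega^{(i)})\le\tau\|x-T^{(i)}(x)\|^\gamma$$

*whenever $i\in\mathcal I$, $x\in\mathcal D^{(i)}$, $F(x)\le\zeta$ and $\|x-T^{(i)}(x)\|\le\delta$.*

The other two conditions of [1], which we do not assume, are the following.

- **(SEP)** There is $\mu>0$ such that, for each $i$, points of $\Omega^{(i)}\cap\mathcal D^{(i)}$ with different values of $F$ are at least $\mu$ apart.
- **(LLR)** For each $i$ and $\bar x\in\Omega^{(i)}\cap\mathcal D^{(i)}$, there is $\eta\ge1$ such that $\operatorname{dist}(x,\Omega^{(i)}\cap\mathcal D^{(i)})\le\eta\operatorname{dist}(x,\Omega^{(i)})$ for all $x\in\mathcal D^{(i)}$ near $\bar x$.

Below, *definable* refers to a fixed o-minimal structure on the real field [4]. Semialgebraic objects are always definable.

**Assumption 3 (order $r\in\{2,3,\dots,\infty\}$)** *For each $i$, we have $F_i+\iota_X=P_i\circ\Psi_i$ on an open set containing $X$. Here $\Psi_i$ is a $C^r$ mapping into some $\mathbb R^d$, the function $P_i$ is proper, closed, convex and definable, and*

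$$\mathcal N_{\operatorname{dom}P_i}(\Psi_i(x))\cap\ker D\Psi_i(x)^\top=\{0\}\qquad\forall x\in X. \tag{3}$$

*Remark 2.1* The mappings $\Psi_i$ need not be definable. For example, let $X$ be definable, and let $H=\max_jh_j+Q$ and $g_i=\tilde g_i+q_i$ near $X$. Suppose that the finitely many $h_j$ and $\tilde g_i$ are $C^r$, that $Q$ is convex and definable, and that $q_i$ is definable with gradient $L'$-Lipschitz on $X$. Then Assumption 3 holds with

$$\Psi_i(x)=\Big(\big(h_j(x)-\tilde g_i(x)-\tfrac{L'}2\|x\|^2\big)_j,\ x\Big),\qquad P_i(t,x)=\max_jt_j+\big(Q-q_i+\tfrac{L'}2\|\cdot\|^2+\iota_X\big)(x).$$

This covers any $C^r$ loss combined with the capped-$\ell_1$ or MCP penalty of [1, Section 6.1].

One established route to convergence uses the KL inequality. Le Thi, Huynh and Pham Dinh [5, Theorem 3.3] prove whole-sequence convergence for methods of this type when every piece satisfies a Łojasiewicz inequality. That route is available, for instance, for semialgebraic data. Our concern is general smooth data, for which it can fail.

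The other route uses error bounds together with separation of stationary values. Tao and Li [6] removed (LLR) from the analysis of [1], keeping a piecewise error bound and a piecewise isocost condition. Li and Pong [7] and Pan and Liu [8] derive the KL exponent $1/2$ from an error bound and a separation condition. Error bounds with general gauges are related to the KL property in [9]. Near a set of minimizers of a single $C^2$ function, the error bound is equivalent to the Polyak–Łojasiewicz and Morse–Bott conditions [10]. Example 6.1 shows that Assumptions 1–3 imply neither separation nor any KL inequality, even for $\gamma=1$ and $r=\infty$.

## 3 Preliminaries and Technical Lemmas

We begin with three known facts.

**Lemma 3.1** ([1, Lemma 3.3]) *Let $x,z\in X$ and $y=T^{(i)}(x)$. Then*

$$F_i(y)+\frac\sigma2\|y-x\|^2+\frac\sigma2\|y-z\|^2\le F_i(z)+\frac L2\|x-z\|^2.$$

**Lemma 3.2** (Gallai) *If a family of closed subintervals of a compact interval has no $J+1$ pairwise disjoint members, then some set of at most $J$ points meets every member.*

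*Proof* For a finite family, take the smallest right endpoint, discard the intervals containing it, and repeat. The intervals that supply these endpoints are pairwise disjoint. The infinite case follows by compactness. □

**Lemma 3.3** *Let $V_a:Z_a\to\mathbb R$ be a definable family of functions. There is $N$ such that, for every parameter $a$, the set $V_a(Z_a)$ splits into at most $N$ points and open intervals, and $V_a$ has a right inverse that is $C^1$ with monotone coordinates on each of these intervals.*

*Proof* We use definable choice, the monotonicity theorem and uniform finiteness [4, Section 4]. Choose a right inverse definably in $(a,t)$. For each $a$, all but finitely many $t\in V_a(Z_a)$ have a neighborhood on which this inverse is defined and $C^1$, and on which each coordinate derivative is always positive, always negative or always zero. The number of exceptional points and the number of components of $V_a(Z_a)$ are bounded independently of $a$. □

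The next lemma follows Yomdin's method [11] of replacing a function by its Taylor polynomial and integrating along tame curves. We need a version for composite functions that treats all scales around a center at once. For smooth functions, a related finite decomposition of the critical set appears in [12, Section 8].

**Lemma 3.4** *Let Assumptions 1 and 3 hold with $r<\infty$. Fix $i$ and a compact set $K\subseteq X$. There is an integer $N$ such that every $\kappa>0$ admits $R>0$ with the following property. If $c\in K$ and $p^0,\dots,p^N\in\Omega^{(i)}\cap K$ are within distance $R$ of $c$, then for some $j\ne l$,*

$$|F_i(p^j)-F_i(p^l)|\le\kappa\max\{\|p^j-c\|,\|p^l-c\|\}^r.$$

*Proof* We drop the index of $P_i$ and $\Psi_i$. By (3) and the chain rule [13, Theorem 10.6], each $p\in\Omega^{(i)}$ has a multiplier

$$u\in\partial P(\Psi(p)),\qquad D\Psi(p)^\top u=0.$$

For $p\in\Omega^{(i)}\cap K$ these multipliers are bounded by some $U>0$. Otherwise we could divide the subgradient inequalities by $\|u\|\to\infty$. Since $P(\Psi(p))=F_i(p)$ is bounded on $K$, a limit of $u/\|u\|$ would violate (3).

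For a polynomial mapping $\Pi:\mathbb R^n\to\mathbb R^d$ of degree at most $r$ and a number $\omega>0$, let $Z$ be the set of triples $(h,z,u)$ with

$$\|z\|\le\omega\|h\|^r,\quad\|u\|\le U,\quad u\in\partial P(\Pi(h)+z),\quad\|D\Pi(h)^\top u\|\le\omega U\|h\|^{r-1}.$$

Put $V(h,z,u):=P(\Pi(h)+z)$. The set $Z$ is closed, and a bound on $h$ bounds the whole triple. The function $V$ is continuous on $Z$, by the subgradient inequality and $\|u\|\le U$. Hence $\|h\|$ attains its minimum on each nonempty fiber of $V$.

Apply Lemma 3.3 to the restriction of $V$ to these minimizers, with parameters $(\Pi,\omega)$. We obtain a partition of $V(Z)$ into at most $N$ parts and a right inverse $t\mapsto(h(t),z(t),u(t))$. The number $N$ is independent of $(\Pi,\omega)$.

On a part that is an interval, put $y(t):=\Pi(h(t))+z(t)$. Since $P(y(t))=t$, we have $s-t\ge u(t)^\top(y(s)-y(t))$. Letting $s$ tend to $t$ from both sides gives

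$$1=u(t)^\top y'(t)\le\omega U\|h(t)\|^{r-1}\|h'(t)\|+U\|z'(t)\|.$$

Take $t_1<t_2$ in this part, and let $\varrho:=\max\{\|h(t_1)\|,\|h(t_2)\|\}$. The coordinates are monotone. Therefore $\|h\|\le2\varrho$ on $[t_1,t_2]$, and the curves $h$ and $z$ have lengths at most $2\sqrt n\,\varrho$ and $2\sqrt d\,\omega\varrho^r$ there. Integration yields

$$t_2-t_1\le\omega U\big(2^r\sqrt n+2\sqrt d\big)\varrho^r. \tag{4}$$

Given $\kappa$, choose $\omega$ so that the coefficient in (4) equals $\kappa$. Since $D^r\Psi$ is uniformly continuous near $K$, there is $R>0$ such that, for all $c\in K$ and $\|h\|\le R$, the Taylor polynomial $\Pi$ of order $r$ of $\Psi$ at $c$ satisfies

$$\|\Psi(c+h)-\Pi(h)\|\le\omega\|h\|^r,\qquad\|D\Psi(c+h)-D\Pi(h)\|\le\omega\|h\|^{r-1}.$$

Each $p^j$, with its multiplier, thus gives a triple in $Z$ with $h=p^j-c$ and $V=F_i(p^j)$. By minimality, $\|h(F_i(p^j))\|\le\|p^j-c\|$. Two of the $N+1$ values $F_i(p^j)$ lie in the same part. They either coincide or satisfy (4). □

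We now eliminate the center. It is essential below that $J$ does not depend on $\kappa$.

**Proposition 3.1** *Let Assumptions 1 and 3 hold with $r<\infty$, and let $K\subseteq X$ be compact. There is an integer $J$ such that every $\kappa>0$ admits $R>0$ with the following property. If the points $p^j\in\Omega^{(i_j)}\cap K$, $j=1,\dots,J$, have mutual distances at most $R$, then for some $j\ne l$,*

$$|F_{i_j}(p^j)-F_{i_l}(p^l)|\le\kappa\|p^j-p^l\|^r.$$

*Proof* Take $N$ and $R$ from Lemma 3.4, valid for all $i$ and with $2^{-r}\kappa$ in place of $\kappa$. Set $J:=m2^N$. Some index $i$ is attached to $2^N$ of the points. If two of these coincide, we are done. Otherwise, call their set $S_0$.

Suppose that $j<N$ and that $S_j$ has at least $2^{N-j}$ points. Let $D_j>0$ be its diameter, and choose two points realizing it. Every point of $S_j$ is at distance at least $D_j/2$ from one of the two. So for one of them, say $q^j$, the set

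$$S_{j+1}:=\{q\in S_j:\|q-q^j\|\ge D_j/2\}$$

contains at least half of $S_j$. Finally, pick $c=q^N\in S_N$. For $j<l$ we have

$$\max\{\|q^j-c\|,\|q^l-c\|\}\le D_j\le2\|q^j-q^l\|.$$

Lemma 3.4, applied to $q^0,\dots,q^N$, gives the claim. □

## 4 Convergence of sDCA and ε-DCA under the Error Bound Alone

In this section, Assumptions 1–3 and condition (1) are in force. If $r=\infty$, we replace it by a finite order that still satisfies (1).

Fix $\zeta\ge\inf_XF$, take $\tau,\delta$ from Assumption 2, and consider runs with $F(x^0)\le\zeta$. Write

$$f_k:=F(x^k),\qquad e_k:=f_k-f_{k+1},\qquad\theta:=\frac1{2\gamma},\qquad M_0:=\frac{L\tau^2}2\Big(\frac2\sigma\Big)^\gamma.$$

The first lemma places a stationary value of some piece near each objective value of the run.

**Lemma 4.1** *For all $k$, we have $\frac\sigma2\|x^{k+1}-x^k\|^2\le e_k$. There are also $e_*\in\,]0,1]$ and a compact set $K\subseteq X$, independent of the run, with the following property. If $e_k\le e_*$, then there are an index $j_k$ and a point $p^k\in\Omega^{(j_k)}\cap K$ such that, with $v_k:=F_{j_k}(p^k)$,*

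$$\frac L2\|x^k-p^k\|^2\le M_0e_k^\gamma,\qquad f_{k+1}-M_0e_k^\gamma\le v_k\le f_k+M_0e_k^\gamma. \tag{5}$$

*Proof* Let $j=j_k$ be $i_k$ for sDCA, and any element of $\mathcal M_0(x^k)$ for $\varepsilon$-DCA. Put $y:=T^{(j)}(x^k)$. Both rules give

$$f_{k+1}+\frac\sigma2\|x^{k+1}-x^k\|^2\le F_j(y)+\frac\sigma2\|y-x^k\|^2.$$

Hence, by Lemma 3.1, for all $z\in X$,

$$f_{k+1}+\frac\sigma2\|x^{k+1}-x^k\|^2+\frac\sigma2\|y-z\|^2\le F_j(z)+\frac L2\|x^k-z\|^2. \tag{6}$$

The choice $z=x^k$ proves the first claim and gives $\|y-x^k\|^2\le2e_k/\sigma$.

For $i\notin\mathcal I$, the residual $\|x-T^{(i)}(x)\|$ is bounded away from zero on the compact set $\mathcal D^{(i)}\cap\{F\le\zeta\}$. So for small $e_*$, the inequality $e_k\le e_*$ forces $j\in\mathcal I$ and $\|y-x^k\|\le\delta$.

Let $p^k$ be a point of $\Omega^{(j)}$ nearest to $x^k$. Assumption 2 gives the first inequality in (5), which also confines $p^k$ to a fixed compact set. The lower bound on $v_k$ follows from (6) with $z=p^k$. The upper bound follows from Lemma 3.1 with $x=y=p^k$ and $z=x^k$. □

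Fix any $M>M_0$, and attach to the $k$-th step the interval

$$I_k:=[f_{k+1}-Me_k^\gamma,\ f_k+Me_k^\gamma].$$

Its length is at most $Be_k^\gamma$, where $B:=2M+\Delta^{1-\gamma}$ and $\Delta:=1+\zeta-\inf_XF$. The next lemma is the usual Łojasiewicz length estimate, with several levels in place of one.

**Lemma 4.2** *Suppose that a finite set $W$ meets $I_k$ for all $k$ with $k_1\le k<k_2$. Then*

$$\sum_{k_1\le k<k_2}\|x^{k+1}-x^k\|\le C_0|W|\,(f_{k_1}-f_{k_2})^{1-\theta},\qquad C_0:=\sqrt{\frac2\sigma}\,\frac{(2B)^\theta}{1-\theta}.$$

*Proof* For each such $k$,

$$\operatorname{dist}(t,W)\le Be_k^\gamma\qquad\forall t\in[f_{k+1},f_k]. \tag{7}$$

Since $\gamma\theta=1/2$, it follows that $\sqrt{e_k}\le B^\theta\int_{f_{k+1}}^{f_k}\operatorname{dist}(t,W)^{-\theta}\,dt$. The integral of $|t-w|^{-\theta}$ over an interval of length $E$ is at most $2^\theta E^{1-\theta}/(1-\theta)$. Sum over $k$ and $w\in W$, and use Lemma 4.1. □

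The following theorem takes the place of (SEP) and (LLR).

**Theorem 4.1** *There is an integer $N_*$ such that, for every run with $F(x^0)\le\zeta$, some set $W$ of at most $N_*$ real numbers meets all the intervals $I_k$.*

*Proof* Take $J$ from Proposition 3.1 for the set $K$ of Lemma 4.1. Put

$$C_1:=C_0J+2\sqrt{2/L}+\sqrt{2/(\sigma M)},\qquad\kappa:=\frac{1-M_0/M}{2C_1^r}.$$

Let $R$ correspond to $\kappa$, and choose $E\in\,]0,e_*]$ with $C_1E^{1/r}\le R$.

Consider a block of consecutive indices $k$ for which all values $f_k,f_{k+1}$ lie in one interval of length $E$. We claim that its intervals $I_k$ do not include $J$ pairwise disjoint ones.

Suppose they do, and pass to a shortest sub-block that still includes $J$ of them. This sub-block does not include $J+1$, since otherwise its last index could be removed. By Lemma 3.2, a set of at most $J$ points meets all its intervals.

Let $k<l$ index two of the $J$ disjoint intervals. As $\{f_k\}$ is nonincreasing, $I_k$ lies to the right of $I_l$. Thus

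$$M(e_k^\gamma+e_l^\gamma)<\Gamma:=f_{k+1}-f_l\le E\le1. \tag{8}$$

Lemma 4.2 gives $\|x^{k+1}-x^l\|\le C_0J\Gamma^{1-\theta}$. By Lemma 4.1, (8) and $e_k\le e_k^\gamma$,

$$\|x^k-p^k\|,\ \|x^l-p^l\|\le\sqrt{2\Gamma/L},\qquad\|x^{k+1}-x^k\|\le\sqrt{2\Gamma/(\sigma M)}.$$

Condition (1) says that $1-\theta\ge1/r$, and also $1/2\ge1/r$. Therefore

$$\|p^k-p^l\|\le C_1\Gamma^{1/r}\le R.$$

On the other hand, (5) and (8) give

$$v_k-v_l\ge\Gamma-M_0(e_k^\gamma+e_l^\gamma)\ge(1-M_0/M)\Gamma>\kappa\|p^k-p^l\|^r.$$

This holds for every pair among the $J$ indices, which contradicts Proposition 3.1. The claim follows.

Let $W_0$ be a finite grid in $[\inf_XF,\zeta]$ that contains both endpoints and has mesh at most $E$. If $[f_{k+1},f_k]$ meets $W_0$, so does $I_k$. Every other $[f_{k+1},f_k]$ lies inside a cell of the grid, and the indices belonging to one cell are consecutive. By the claim and Lemma 3.2, at most $J-1$ further points per cell suffice. We may take $N_*:=J|W_0|$. □

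**Theorem 4.2** *Let Assumptions 1–3 and condition (1) hold, and fix $\zeta\geq\inf_XF$. There is $C>0$ such that every run of sDCA or $\varepsilon$-DCA with $F(x^0)\le\zeta$ has the following properties, where $F^*:=\lim_kF(x^k)$.*

*(i) For all $k$,*

$$\sum_{l\ge k}\|x^{l+1}-x^l\|\le C\,(F(x^k)-F^*)^{1-1/(2\gamma)}.$$

*The run converges to a point $x^\infty$, which is weak d-stationary for sDCA and d-stationary for $\varepsilon$-DCA.*

*(ii) If $\gamma=1$, then $x^k\to x^\infty$ R-linearly. For every $M>L\tau^2/\sigma$ and all large $k$,*

$$F(x^{k+1})-F^*\le\frac M{1+M}\,(F(x^k)-F^*).$$

*(iii) If $\gamma<1$, then $F(x^k)-F^*=O(k^{-\gamma/(1-\gamma)})$ and $\|x^k-x^\infty\|=O(k^{-(2\gamma-1)/(2-2\gamma)})$, with constants that may depend on the run.*

*(iv) For $0<\rho\le1/2$, the number of indices $k$ with $\|x^{k+1}-x^k\|\ge\rho$ is at most $C\log(1/\rho)$ if $\gamma=1$, and at most $C\rho^{2\gamma-2}$ if $\gamma<1$.*

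*Proof* (i) The estimate follows from Theorem 4.1 and Lemma 4.2. Accumulation points have the stated stationarity under Assumption 1 alone [1, Theorems 4.1(iv) and 5.2(v)].

(ii) The intervals $I_k$ shrink to $\{F^*\}$, and each meets the finite set $W$. Hence $F^*\in I_k$ for all large $k$. With $d_k:=f_k-F^*$, this gives

$$d_{k+1}\le Me_k^\gamma,\qquad d_k\le Be_k^\gamma. \tag{9}$$

For $\gamma=1$ we have $M_0=L\tau^2/\sigma$, and the first inequality reads $d_{k+1}\le M(d_k-d_{k+1})$. This is the stated estimate, and (i) gives the rate of the iterates.

(iii) We may assume that $d_k>0$ for all $k$. Put $q:=1/\gamma-1$. By convexity of $t\mapsto t^{-q}$ and (9),

$$d_{k+1}^{-q}-d_k^{-q}\ge q\,d_k^{-1/\gamma}e_k\ge qB^{-1/\gamma}$$

for large $k$. Thus $d_k=O(k^{-1/q})$, and (i) gives the second rate.

(iv) Each counted index has $e_k\ge\sigma\rho^2/2$. Write $1=\int_{f_{k+1}}^{f_k}e_k^{-1}\,dt$ and use (7). The number of these indices is then at most

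$$2N_*\int_0^\Delta\frac{dt}{\max\{\sigma\rho^2/2,\ (t/B)^{1/\gamma}\}},$$

which has the stated order. □

*Remark 4.1* The factor in [1, Theorem 4.2] has the same form with $M=L\eta^2\tau^2/\sigma$, where $\eta$ is an (LLR) constant. That constant has disappeared in (ii). For $\varepsilon$-DCA, (ii) also improves the R-linear convergence of objective values in [1, Theorem 5.3] to Q-linear convergence.

## 5 Sharpness of the Threshold

### 5.1 From Gradient Steps to DC Programs

We first embed the gradient method for a function $\Phi$ in a program that satisfies Assumption 2. Each of the two main pieces receives nearby stationary points in the region where the other piece is active.

**Proposition 5.1** *Let $\gamma\in\,]0,1]$, $\varepsilon>0$ and $X_0:=[-7,7]^{n_0}$. Let $\Phi,a_1,\dots,a_N:\mathbb R^{n_0}\to\mathbb R$ have locally Lipschitz gradients. Suppose that, for some $C$ and every $x\in X_0$,*

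*(a) $0\le a_j(x)\le C\min\{a_l(x),\|\nabla\Phi(x)\|^{2\gamma}\}$ for all $j,l$;*

*(b) $\nabla a_j(x)=\nabla\Phi(x)$ for some $j$.*

*Then there are $\lambda>2$ and a program (2) in the variables $w=(x,y,z)\in\mathbb R^{n_0}\times\mathbb R^N\times\mathbb R^N$ with the following properties.*

*(i) Assumptions 1 and 2 hold. Assumption 3 holds with order $r$ if $\Phi$ and the $a_j$ are $C^r$, and with order $\infty$ if they are definable.*

*(ii) If $\|x\|_1\le3$, both algorithms map $(x,0,0)$ to $(x-\lambda^{-1}\nabla\Phi(x),0,0)$.*

*(iii) If $\Phi$ is constant on $\{x\in X_0:a_1(x)=0\}$, then (SEP) holds.*

*Proof* Let $n:=n_0+2N$ and $X:=[-7,7]^n$. Define the following functions on $[-8,8]^n$, with value $+\infty$ elsewhere:

$$H(w):=\frac\lambda2\|w\|^2-\sum_{j=1}^N\Big(\min\{y_j^2,a_j(x)\}+\min\{z_j^2,a_j(x)\}\Big),$$

$$g_1(w):=\frac\lambda2\|w\|^2-\Phi(x)+\|z\|^2,\qquad g_2(w):=\frac\lambda2\|w\|^2-\Phi(x)+\|y\|^2,$$

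$$g_s(w):=\frac\lambda2\|w\|^2+\Lambda(s^\top w-4),\qquad s\in\{-1,1\}^n.$$

The function $H$ is the maximum of $4^N$ *branches*, obtained by choosing one entry in each minimum. Take $\lambda>2$ so large that all branches and $g_1,g_2$ are $1$-strongly convex, and $\|\nabla\Phi\|\le\lambda$ on $X_0$. Then Assumption 1 holds with $\sigma=1$. The claims about Assumption 3 follow from Remark 2.1.

The pieces $g_s$ serve only to handle the boundary of $X$. Since $\max_ss^\top w=\|w\|_1$, a large $\Lambda$ ensures three things:

- No index $s$ belongs to $\mathcal M_\varepsilon(w)$ when $\|w\|_1\le3$.
- The regions $\mathcal D^{(1)}$ and $\mathcal D^{(2)}$ lie in $\{\|w\|_1<5\}$.
- Each $T^{(s)}$ is the constant mapping with value $7s$. This holds once $\Lambda$ exceeds the Lipschitz constants on $X$ of all functions $H(\cdot)-\lambda w^\top(\cdot)$ with $w\in X$.

Thus $\Omega^{(s)}=\{7s\}$, and the error bound for the pieces $s$ holds with $\tau=\delta=1$.

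At a point $(x,0,0)$, both $\nabla g_1$ and $\nabla g_2$ equal $(\lambda x-\nabla\Phi(x),0,0)$. On $X$ we have

$$H(w')\ge\frac\lambda2\|x'\|^2+\Big(\frac\lambda2-1\Big)\|(y',z')\|^2,$$

with equality when $y'=z'=0$. This proves (ii).

By symmetry, it remains to prove the error bound for the first piece. Let $w\in\mathcal D^{(1)}$, so that $\|y\|\le\|z\|$. Put $w':=T^{(1)}(w)$, and suppose that $\rho:=\|w-w'\|\le1$. Then $w'$ is interior to $X$. Hence $\xi:=\nabla g_1(w)-\nabla g_1(w')$ is a convex combination of gradients of branches of $F_1$ that are active at $w'$, and $\|\xi\|\le L\rho$.

The $z_j$-derivative at $w'$ of every branch of $F_1$ is $-2z_j'$ or $-4z_j'$. So $\|z'\|\le L\rho/2$. Together with $\|y\|\le\|z\|$, this gives $\|(y',z')\|=O(\rho)$.

If $\min_ja_j(x')>\|(y',z')\|^2$, then only the branch choosing all the squares is active at $w'$. The $x$-part of $\xi$ is then $\nabla\Phi(x')$, so $\|\nabla\Phi(x')\|\le L\rho$. Otherwise $\min_ja_j(x')=O(\rho^2)$. In both cases, (a) yields

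$$\|(y',z')\|=O(\rho),\qquad\max_ja_j(x')=O(\rho^{2\gamma}), \tag{10}$$

with constants independent of $w$.

Choose $j$ by (b) at $x'$. Let $p:=(x',\sqrt{a_j(x')}\,\mathbf e_j,0)$, where $\mathbf e_j$ is the $j$-th unit vector. By (10), $\|w-p\|=O(\rho^\gamma)$, and $p\in X$ when $\rho$ is small. Consider the branch of $F_1$ that chooses $a_j$ in the $y_j$-term and the squares elsewhere. It is active at $p$, and its gradient there is $(\nabla\Phi(x')-\nabla a_j(x'),0,0)=0$. Hence $p\in\Omega^{(1)}$, which completes (i).

Finally, (10) with $\rho=0$ shows that every point of $\Omega^{(1)}\cap\mathcal D^{(1)}$ has $y=z=0$, $a_1(x)=0$ and $F=\Phi(x)$. The same holds for the second piece, and (iii) follows. □

### 5.2 Divergent and Slow Runs

We use a variant of the classical spiral examples for gradient methods [14,15]. For $x\in\mathbb R^2$ with $\|x\|>1$ and polar angle $\vartheta$, put

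$$u:=\frac1{\|x\|-1},\qquad\varphi:=u-\vartheta,\qquad\Phi(x):=\exp(-u+2\sin\varphi).$$

Let $\Phi:=0$ on the closed unit disc. Outside the disc, $e^{-u-2}\le\Phi\le e^{-u+2}$ and

$$\nabla\Phi=\Phi\,\big[(2\cos\varphi-1)\nabla u-2\cos\varphi\,\nabla\vartheta\big]. \tag{11}$$

The vectors $\nabla u$ and $\nabla\vartheta$ are orthogonal, with lengths $u^2$ and $1/\|x\|$. Their coefficients in the bracket add up to $-1$. With the chain rule, this gives positive constants such that, for $1<\|x\|\le20$ and all integers $t\ge1$,

$$\|\nabla\Phi\|\ge c_0\Phi,\qquad\|D^t\Phi\|\le c_t(1+u)^{2t}\Phi. \tag{12}$$

In particular, $\Phi\in C^\infty(\mathbb R^2)$.

**Lemma 5.1** *For every $\lambda\ge1$, some sequence $x^{k+1}=x^k-\lambda^{-1}\nabla\Phi(x^k)$ stays in $\{1<\|x\|\le2\}$ and accumulates at every point of the unit circle.*

*Proof* As $u\to\infty$, the step from $x$ to $x^+$ has length $O(u^2\Phi)=o(1/u)$. It therefore stays outside the unit disc. Along it, $\|D^2\varphi\|=O(u^3)$ and $\|D^2\Phi\|=o(1)$. Following $\vartheta$ continuously, we obtain from (11) and Taylor's formula

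$$\varphi(x^+)-\varphi(x)=\lambda^{-1}u^4\Phi(x)\,\big(1-2\cos\varphi+o(1)\big).$$

This increment tends to zero. It is positive for $\varphi$ near $-\pi/2$ and negative for $\varphi$ near $0$. So there is $u_*\ge1$ such that every step with $u\ge u_*$ preserves the condition $\varphi\in[-\pi/2,0]$ and decreases $\Phi$ by at least $\|\nabla\Phi(x)\|^2/(2\lambda)$.

Start with $u_0\ge u_*+4$ and $\varphi_0\in[-\pi/2,0]$. The inequality $\Phi(x^k)\le\Phi(x^0)$ implies $u_k\ge u_0-4$, so both properties hold at every step by induction. Thus $\nabla\Phi(x^k)\to0$, and (12) gives $u_k\to\infty$. The angles $\vartheta_k=u_k-\varphi_k$ tend to infinity while their increments tend to zero. This proves the claim. □

The exponent conjugate to $2\gamma$ appears when we construct the functions $a_j$. As usual, $C^{t,1}$ means $C^t$ with locally Lipschitz $t$-th derivative.

**Lemma 5.2** *Let $\gamma\in\,]1/2,1]$ and $\nu:=2\gamma/(2\gamma-1)\ge2$. For this $\Phi$, there are functions $a_1,\dots,a_N$, with $N$ an absolute constant, that satisfy (a) and (b) of Proposition 5.1. Their zero set in $X_0$ is the closed unit disc. They are $C^t$ for every integer $t<\nu$, and $C^{\nu-1,1}$ if $\nu$ is an integer.*

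*Proof* We use a Whitney-type covering at the scale $\ell:=\kappa\|\nabla\Phi\|^{1/(\nu-1)}$. Note that $\ell^\nu=\kappa^\nu\|\nabla\Phi\|^{2\gamma}$. By (12),

$$\|\nabla\ell\|=O\big(\kappa(1+u)^4\Phi^{1/(\nu-1)}\big)=O(\kappa)\qquad(1<\|x\|\le20).$$

Fix $\kappa>0$ so small that $\ell$ is $1/10$-Lipschitz on $\{\|x\|\le20\}$. For $1<\|x\|\le20$ and each $t\ge1$,

$$\|D^t\Phi\|=O(\ell^{\nu-t}). \tag{13}$$

For $t=1$ this is the definition of $\ell$. For $t\ge2$ it follows from (12), because $\ell^{\nu-t}$ is at least a positive multiple of $\Phi^{(\nu-2)/(\nu-1)}$.

Let $A:=\{1<\|x\|\le10\}$, which contains the part of $X_0$ outside the unit disc. Choose a maximal family of disjoint open discs with centers $c\in A$ and radii $\ell(c)/3$. Let $B_c$ and $B_c'$ be the concentric open discs of radii $\ell(c)$ and $2\ell(c)$.

By maximality and the Lipschitz bound, the discs $B_c$ cover $A$. On $B_c'$ we have $0.8\,\ell(c)\le\ell\le1.2\,\ell(c)$, and $B'_c\subseteq\{1<\|x\|<12\}$. Comparing areas shows that each $B_c'$ meets fewer than $N$ others, for an absolute constant $N$. It also shows that the family is locally finite outside the closed unit disc. Color the centers with $N$ colors so that discs $B_c'$ of the same color are disjoint.

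Take smooth cutoffs $0\le\chi_c\le1$ that equal $1$ on $B_c$, have compact support in $B_c'$, and satisfy $\|D^t\chi_c\|=O(\ell(c)^{-t})$. Define

$$S:=\sum_c\ell(c)^\nu\chi_c,\qquad\Phi_c:=\Phi-\inf_{B_c'}\Phi+\ell(c)^\nu,\qquad a_j:=S+\sum_{c\text{ of color }j}\chi_c\,(\Phi_c-S).$$

Both $S$ on $A$ and $\Phi_c$ on $B_c'$ lie between fixed positive multiples of $\ell^\nu$. At each point, $a_j$ is a convex combination of $S$ and at most one $\Phi_c$. So $a_j$ has the same bounds on $A$, and it vanishes on the unit disc. This proves (a).

By (13) and the Leibniz rule, $\|D^ta_j\|=O(\ell^{\nu-t})$ for $1<\|x\|\le20$. Derivatives of order $t<\nu$ therefore tend to zero at the unit circle. If $\nu$ is an integer, those of order $\nu$ are bounded. This gives the stated smoothness.

Finally, $a_j=\Phi_c$ on each disc $B_c$ of color $j$, and $\nabla a_j=\nabla\Phi=0$ on the closed unit disc. This proves (b). □

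**Theorem 5.1** *Fix $\varepsilon>0$, $\gamma\in\,]0,1]$ and $r\in\{2,3,\dots,\infty\}$.*

*(i) If (1) fails, there is a program satisfying Assumptions 1–3 and (SEP) on which sDCA and $\varepsilon$-DCA have a common run that accumulates at every point of a circle.*

*(ii) If $r<\infty$ and $1/r+1/(2\gamma)=1$, the same is true when $C^r$ is weakened to $C^{r-1,1}$ in Assumption 3.*

*(iii) If $1/2<\gamma<1$, the exponents in Theorem 4.2(iii) and (iv) are attained, even for $r=\infty$.*

*Proof* (i) If $\gamma\le1/2$, take $N=1$ and $a_1=\Phi$. Condition (a) follows from (12), condition (b) is trivial, and $a_1$ is $C^\infty$. If $\gamma>1/2$, the failure of (1) means that $r<\nu$, so Lemma 5.2 supplies $C^r$ functions $a_j$. In both cases, combine Proposition 5.1 with Lemma 5.1, noting that $\|x^k\|_1\le2\sqrt2<3$.

(ii) Here $r=\nu$. The same construction gives $C^{r-1,1}$ functions $a_j$, and hence $C^{r-1,1}$ mappings $\Psi_i$ in Remark 2.1.

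(iii) Apply Proposition 5.1 with $n_0=N=1$ and $\Phi(x)=a_1(x)=|x|^\nu$, where $\nu=2\gamma/(2\gamma-1)>2$. This function is definable in the o-minimal structure generated by the exponential [4]. For small $x^0>0$, the recursion $x^{k+1}=x^k-(\nu/\lambda)(x^k)^{\nu-1}$ gives $x^k\asymp k^{-1/(\nu-2)}$. The iterates, objective values and steps therefore have the exact orders

$$k^{-(2\gamma-1)/(2-2\gamma)},\qquad k^{-\gamma/(1-\gamma)},\qquad k^{-1/(2-2\gamma)},$$

respectively. □

## 6 Discussion of the Discarded Assumptions

Dong and Tao expected that their analysis would need a condition such as (LLR). Theorem 5.1(ii), with $r=2$ and $\gamma=1$, confirms this: their Assumptions 1, 2(A) and 2(B) do not even imply convergence.

In that example, separation holds only on the sets $\Omega^{(i)}\cap\mathcal D^{(i)}$. If each $F_i$ takes finitely many values on bounded parts of the *whole* set $\Omega^{(i)}$, then Theorem 4.1 follows directly from Lemma 4.1, without (LLR) or Assumption 3. Our counterexample concerns the conditions as formulated in [1]. We have not compared it with the precise hypotheses of [6].

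The next example shows that Theorem 4.2 applies beyond the reach of separation and KL arguments.

*Example 6.1* Let $t_l:=e^{-2l^2}$ and $J_l:=2^{-l}[1,3/2]$ for $l\ge1$. Take a smooth function $b:\mathbb R\to[0,2]$, supported in $]1,3/2[$, that equals $2$ on one open interval and $1/2$ on another. Take a smooth function $\chi$ that equals $0$ on $]-\infty,3/4]$, equals $1$ on $[1,\infty[$, and has positive derivative in between. The functions

$$\beta(x):=\sum_{l\ge1}\sqrt{t_l}\,b(2^lx),\qquad\psi(x):=\sum_{l\ge1}(t_l-t_{l+1})\chi(2^lx)$$

are $C^\infty$. Moreover, $\psi=t_l$ on $J_l$, and $\psi(x)>0$ for $x>0$. On $X:=[-1,1]^2$, let

$$F_1(x,y):=y^2,\qquad F_2(x,y):=(y-\beta(x))^2+\psi(x).$$

Put $H:=\frac\lambda2\|\cdot\|^2$ and $g_i:=H-F_i$ on $[-2,2]^2$, with value $+\infty$ elsewhere. For large $\lambda$, Assumptions 1 and 3 hold with $r=\infty$.

The second component of the residual is $2y/\lambda$ for the first piece and $2(y-\beta(x))/\lambda$ for the second. Every point $(x,0)$ of $X$ belongs to $\Omega^{(1)}$. If $(x,y)\in\mathcal D^{(2)}$, then $x\le0$ or $x\in\bigcup_lJ_l$. In either case $\psi'(x)=0$, so $(x,\beta(x))\in\Omega^{(2)}$. Hence Assumption 2 holds with $\gamma=1$ and $\tau=\lambda/2$, and all runs converge linearly. Nevertheless, the following properties fail at the origin.

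- **(SEP) and the KL property.** If $b(2^lx)=2$, then $(x,\beta(x))$ lies in $\Omega^{(2)}\cap\mathcal D^{(2)}$ and is a local minimizer of $F$ with value $t_l>0$. These points tend to the origin, which lies in the same set and has value $0$. This excludes (SEP), and also a KL inequality with any desingularizing function.
- **(LLR).** Let $2^lx$ be the midpoint of an interval on which $b=1/2$. The point $(x,2\sqrt{t_l})$ belongs to $\mathcal D^{(2)}$ and is within $2\sqrt{t_l}$ of $\Omega^{(2)}$. The set $\Omega^{(2)}$ lies in the graph of $\beta$, which avoids $\mathcal D^{(2)}$ over the rescaled interval. So the distance to $\Omega^{(2)}\cap\mathcal D^{(2)}$ is at least a fixed multiple of $2^{-l}$.
- **Subregularity of $\nabla F_2$.** At $(\frac78\,2^{-l},0)$, the gradient is $O(2^lt_l)$, while the distance to $\Omega^{(2)}$ is at least $2^{-l}/8$.

*Remark 6.1* The last item shows that the implication from the error bound to subregularity in [1, Proposition 6.2] can fail when $m\ge2$. Its proof treats $\mathcal D^{(i)}$ as a neighborhood of the reference point. The opposite implication, which is the one used to verify the error bound, is unaffected.

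## 7 Conclusions

For composite pieces of order $r$, an error bound of exponent $\gamma$ on the dominance regions guarantees convergence of sDCA and $\varepsilon$-DCA exactly under condition (1). For the error bound of [1], twice continuous differentiability replaces both separation of isocost surfaces and locally linear regularity, and $C^{1,1}$ smoothness does not. Our divergent runs use a nonsmooth $H$ and special starting points. We do not determine the threshold for smooth unconstrained pieces, or for convergence from almost every starting point.
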